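# A Short Proof of the Convergence of Decoupled SGDA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Zindari et al. (2025) on *Decoupled SGDA*, a method for strongly-convex-strongly-concave games in which the players exchange strategies only once every $K$ steps. Each round is ordinary SGD on one strongly convex function. Combined with one lower bound on that function, the textbook SGD estimate gives a single inequality that covers both weakly and non-weakly coupled games. For non-weakly coupled games we obtain the published bound with its exact constants. For weakly coupled games we improve the rate and find the optimal noise term. The published noise term is false for coupling degrees below about $0.0837$, and follows from ours otherwise.

## 1 Introduction

When communication is expensive, the players of a game must often work with old copies of their opponents' strategies. Decoupled SGDA (Zindari et al., 2025) lets each player take $K$ stochastic gradient steps against a frozen opponent before synchronizing. Its convergence theorem has two parts. If the players interact weakly, the contraction per round does not depend on their condition numbers. Otherwise, a stepsize of order $1/K$ still gives linear convergence up to a noise floor.

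The original proof treats these parts separately. The first tracks the exact best response in each round. The second compares the method with fully synchronized SGDA, bounds a consensus error by the last $K$ iterates, and solves a recursion with memory. This raises two questions.

- *Can one elementary inequality explain both regimes?*
- *Does the theorem hold with the constants in its statement?*

**Contributions.**

- We derive both regimes from **one inequality per round** (Lemma A.2). The proof uses no best responses and no recursion with memory. The weakly coupled case follows by substitution.
- We prove the non-weakly coupled bound on the **whole stated stepsize range**, up to $\mu/(KLL_c)$. The consensus lemma in the original proof requires $\gamma\le\mu/(32KLL_c)$.
- We **correct the noise term** for weakly coupled games. Our replacement is attained on a two-dimensional example, which also shows exactly when the published term is valid.

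### 1.1 Related Works

**Decoupled methods for games.** The closest work is Zindari et al. (2025), whose Appendix B contains the only earlier proof of the theorem that we know. Yoon et al. (2025) study the same updates for $N$ players under quasi-strong monotonicity and star-cocoercivity. Balani et al. (2026) extend their round-by-round analysis to compression and variance reduction. Neither analysis uses a coupling constant, and neither gives the theorem considered here. Luo et al. (2026) obtain optimal communication bounds for deterministic convex-concave problems with a different algorithm. Linear convergence of inexact responses under a contraction condition appears earlier in Lei et al. (2017).

**Tools.** The function $\Phi$ below is, up to sign, that of Nikaido and Isoda (1955). The one-step SGD estimate and its summation with geometric weights are standard; see Stich (2019a). Bounding the drift from the last synchronization point is a familiar step in the analysis of Local SGD (Stich, 2019b), and both Zindari et al. and Yoon et al. use it. Our point is that these tools reduce the analysis to a single deterministic point, a weighted *mean* of the iterates.

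## 2 Setting and preliminaries

Let $f$ be differentiable, and consider
$$\min_{u\in\mathbb R^{d_u}}\max_{v\in\mathbb R^{d_v}} f(u,v).$$
For $x=(u,v)$ and $\bar x=(\bar u,\bar v)$, put
$$F_{\bar x}(x)=\bigl(\nabla_u f(u,\bar v),\,-\nabla_v f(\bar u,v)\bigr),\qquad F(x)=F_x(x).$$

**Notation.** The norm is $\|x\|=\langle Px,x\rangle^{1/2}$, where $P$ is symmetric positive definite and block diagonal, with one block per player. Its dual is $\|\cdot\|_*$. The following assumptions are those of Zindari et al. (2025), and hold for all $x,x',\bar x$.

**Assumption 2.1 (Strong monotonicity).** For some $\bar\mu,\mu>0$,
$$\langle F_{\bar x}(x)-F_{\bar x}(x'),x-x'\rangle\ge\bar\mu\|x-x'\|^2,\qquad \langle F(x)-F(x'),x-x'\rangle\ge\mu\|x-x'\|^2 .$$

**Assumption 2.2 (Smoothness).** $\|F_{\bar x}(x)-F_{\bar x}(x')\|_*\le\bar L\|x-x'\|$ and $\|F(x)-F(x')\|_*\le L\|x-x'\|$.

**Assumption 2.3 (Coupling).** $\|F_{\bar x}(x)-F(x)\|_*\le L_c\|x-\bar x\|$.

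**Assumption 2.4 (Noise).** The oracle satisfies $\mathbb E_\xi G_{\bar x}(x,\xi)=F_{\bar x}(x)$ and $\mathbb E_\xi\|G_{\bar x}(x,\xi)-F_{\bar x}(x)\|_*^2\le\bar\sigma^2$.

Apply the conditions on $F$ to points that differ in one block, and add over the two blocks. This shows that every $F_{\bar x}$ is also $\mu$-strongly monotone and $L$-Lipschitz. As in the original paper, $\bar\mu$ is the smaller of the players' strong convexity and concavity moduli in the norm $\|\cdot\|$, so $\bar\mu\ge\mu$. We write $x^\star$ for the saddle point, which satisfies $F(x^\star)=0$.

## 3 Decoupled SGDA for two-player games

**Method.** A round starts from a synchronized point $x_0$ and performs
$$x_{t+1}=x_t-\gamma P^{-1}G_{x_0}(x_t,\xi_t),\qquad t=0,\dots,K-1,$$
with stepsize $\gamma>0$ and fresh samples $\xi_t$. The next round starts from $x_K$. We write $x_K^R$ for the output of $R$ rounds, and $D$ for the distance from the initial point to $x^\star$.

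**Intuition.** Define
$$\Phi(x,\bar x)=f(u,\bar v)-f(\bar u,v).$$
Then
$$\nabla_x\Phi(x,\bar x)=F_{\bar x}(x),\qquad \Phi(x,\bar x)=-\Phi(\bar x,x).\tag{1}$$
By the first identity, a round is SGD on
$$\psi(x)=\Phi(x,x_0)-\Phi(x^\star,x_0).$$
The usual SGD analysis allows any comparison point, so we compare directly with $x^\star$. The only cost is that $\psi$ can be negative, since $x^\star$ need not minimize it. The second identity in (1) limits this cost:
$$\psi(y)\ge-\frac{L_c^2}{2\bar\mu}\min\bigl\{\|x_0-x^\star\|^2,\ \|x_0-y\|^2\bigr\}.$$
The first entry of the minimum is useful when the coupling is weak. The second is useful when the players move little during a round.

## 4 Convergence Guarantees

The **coupling degree** is $\kappa_c=L_c/\bar\mu$. The game is **weakly coupled** if $\kappa_c\le1/4$.

**Theorem 4.1.** *Let Assumptions 2.1–2.4 hold, and let $R\ge1$.*

**(a)** *If $0<\kappa_c\le\frac14$, $\gamma\le\bar\mu/\bar L^2$ and $K\ge\frac1{\gamma\mu}\log\frac4{\kappa_c}$, then*
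$$\mathbb E\|x_K^R-x^\star\|^2\le D^2\Bigl(\frac{\kappa_c}2\Bigr)^R+\frac{\gamma\bar\sigma^2}{\bar\mu(1-\kappa_c^2)}.$$

**(b)** *If $\kappa_c>\frac14$, $K\ge1$ and $\gamma\le\min\bigl\{\frac\mu{L^2},\frac\mu{KLL_c}\bigr\}$, then*
$$\mathbb E\|x_K^R-x^\star\|^2\le D^2\exp\Bigl(-\frac{\gamma\mu}2KR\Bigr)+\frac{2\gamma\bar\sigma^2}{\mu}.$$

Part (b) is exactly the second half of Theorem 4.1 of Zindari et al. (2025). Under the hypotheses of (a), the first half of their theorem asserts
$$\mathbb E\|x_K^R-x^\star\|^2\le D^2e^{-(1-4\kappa_c)R}+\frac{8\kappa_c\gamma\bar\sigma^2}{\mu(1-4\kappa_c)}.\tag{2}$$
At $\kappa_c=0$ no finite $K$ meets their hypothesis. Our rate always implies theirs, because $\kappa_c/2\le4\kappa_c\le e^{-(1-4\kappa_c)}$.

**Noise Term.** The last term of (2) vanishes as $\kappa_c\to0$, although even non-interacting players have a noise floor. It comes from a geometric series in the original proof that is summed from $i=1$ instead of $i=0$. Thus (2) cannot be proved in full, but part (a) recovers it at every coupling degree for which it is true.

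**Corollary 4.2.** *Fix $\kappa_c\in(0,\frac14)$. The noise term in Theorem 4.1(a) is attained, as $R\to\infty$, by an instance with this coupling degree. Bound (2) holds for all admissible instances with this coupling degree if and only if*
$$\frac{8\kappa_c}{1-4\kappa_c}\ge\frac1{1-\kappa_c^2},\tag{3}$$
*that is, if and only if $\kappa_c\ge0.0837\ldots$*

All proofs are in Appendix A.

## 5 Conclusion

Both convergence regimes of Decoupled SGDA follow from the standard SGD estimate and one lower bound on the objective of a round. The second half of that lower bound uses the zero-sum structure. We therefore do not reprove the extension to general $N$-player games stated in the appendix of Zindari et al. (2025). We leave open whether the constants of part (b) hold there.

## References

- B. Balani, T. Yoon and N. Loizou. Compressed per-player local methods for multiplayer federated learning: exact convergence via increment sharing. arXiv:2611.08686, 2026.
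- J. Lei, U. V. Shanbhag, J.-S. Pang and S. Sen. On synchronous, asynchronous, and randomized best-response schemes for computing equilibria in stochastic Nash games. arXiv:1704.04578, 2017.
- R. Luo, A. Rodomanov and S. U. Stich. Efficient gradient methods for distributed saddle problems. arXiv:2605.18604, 2026.
- Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.
- H. Nikaido and K. Isoda. Note on non-cooperative convex games. *Pacific J. Math.* 5:807–815, 1955.
- S. U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019a.
- S. U. Stich. Local SGD converges fast and communicates little. ICLR, 2019b.
- T. Yoon, S. Choudhury and N. Loizou. Multiplayer federated learning: reaching equilibrium with less communication. NeurIPS, 2025. arXiv:2501.08263.
- A. Zindari, P. Yazdkhasti, A. Rodomanov, T. Chavdarova and S. U. Stich. Decoupled SGDA for games with intermittent strategy communication. ICML, PMLR 267:80662–80707, 2025. arXiv:2501.14652.

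## A Missing Proofs for Section 4

The substitution $x\mapsto P^{1/2}(x-x^\star)$ preserves the two blocks, the method and all constants. We may therefore assume $P=I$ and $x^\star=0$.

Let $(m,M)$ be either $(\bar\mu,\bar L)$ or $(\mu,L)$, and suppose $\gamma\le1/M$. By (1), each $\Phi(\cdot,\bar x)$ is $m$-strongly convex and $M$-smooth. Put
$$c=\frac{L_c}m,\qquad N=\frac{\gamma\bar\sigma^2}m,\qquad \rho=1-\gamma m,\qquad Q=\rho^K,\qquad S_t=\sum_{i=0}^{t-1}\rho^i=\frac{1-\rho^t}{\gamma m},$$
with $0^0=1$. Within a round, expectations are conditional on its starting point $x_0$.

**Lemma A.1.** *For every $y$, we have $\psi(y)\ge-\frac{L_c^2}{2m}\min\{\|x_0\|^2,\|x_0-y\|^2\}$.*

*Proof.* Apply Assumption 2.3 to points that differ in one block. It shows that $\nabla_uf$ is $L_c$-Lipschitz in $v$ and that $\nabla_vf$ is $L_c$-Lipschitz in $u$. Hence, for any $z$, the gradient $F_{x_0}-F_z$ of $\Phi(\cdot,x_0)-\Phi(\cdot,z)$ has norm at most $L_c\|x_0-z\|$ everywhere. Therefore
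$$\psi(y)\ge\Phi(y,z)-\Phi(0,z)-L_c\|x_0-z\|\,\|y\|.$$
For both $z=0$ and $z=y$, antisymmetry gives $\Phi(y,z)-\Phi(0,z)=\Phi(y,0)$. This is at least $\frac m2\|y\|^2$, because $\Phi(\cdot,0)$ and its gradient vanish at $0$. Minimizing the resulting quadratic in $\|y\|$ proves the claim. ∎

**Lemma A.2 (One round).** *Let $\theta\in(0,1]$ satisfy $\theta^2\gamma M\le2\theta-1$; for example, $\theta=1$. Define*
$$y=\sum_{t=0}^{K-1}w_t\bigl((1-\theta)\,\mathbb Ex_t+\theta\,\mathbb Ex_{t+1}\bigr),\qquad w_t=\frac{\rho^{K-1-t}}{S_K}.$$
*Then*
$$\boxed{\ \mathbb E\|x_K\|^2\le Q\|x_0\|^2+(1-Q)\Bigl(c^2\min\{\|x_0\|^2,\|x_0-y\|^2\}+N\Bigr).\ }$$

*Proof.* Let $g_t=\nabla\psi(x_t)$ and $y_t=x_t-\theta\gamma g_t$. Strong convexity with $\psi(0)=0$, followed by smoothness and the condition on $\theta$, gives
$$\langle g_t,x_t\rangle-\tfrac m2\|x_t\|^2\ \ge\ \psi(x_t)\ \ge\ \psi(y_t)+\tfrac\gamma2(2\theta-\theta^2\gamma M)\|g_t\|^2\ \ge\ \psi(y_t)+\tfrac\gamma2\|g_t\|^2 .$$
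Consequently,
$$\mathbb E\|x_{t+1}\|^2\le\mathbb E\|x_t-\gamma g_t\|^2+\gamma^2\bar\sigma^2\le\rho\,\mathbb E\|x_t\|^2-2\gamma\,\mathbb E\psi(y_t)+\gamma^2\bar\sigma^2 .$$
The weights $w_t$ sum to one, and $y=\sum_tw_t\mathbb Ey_t$. Unrolling and applying Jensen's inequality yields
$$\mathbb E\|x_K\|^2\le Q\|x_0\|^2+\gamma S_K\bigl(-2\psi(y)+\gamma\bar\sigma^2\bigr).$$
Now use Lemma A.1 and $\gamma S_K=(1-Q)/m$. ∎

To pass to $R$ rounds, suppose that constants $\omega\in[0,1]$ and $B\ge0$ satisfy, for every $x_0$,
$$c^2\min\{\|x_0\|^2,\|x_0-y\|^2\}+N\le\omega\|x_0\|^2+(1-\omega)B.\tag{4}$$
With $q=Q+(1-Q)\omega$, Lemma A.2 gives $\mathbb E\|x_K\|^2\le q\|x_0\|^2+(1-q)B$. By induction,
$$\mathbb E\|x_K^R\|^2\le q^RD^2+B.\tag{5}$$

### A.1 Proof of Theorem 4.1 in the Weakly Coupled Regime

Take $(m,M)=(\bar\mu,\bar L)$, so that $c=\kappa_c$ and $\gamma\le1/M$. By the first entry of the minimum, (4) holds with $\omega=\kappa_c^2$ and $B=N/(1-\kappa_c^2)$. Since $Q\le e^{-\gamma\mu K}\le\kappa_c/4$, we have $q\le\kappa_c/4+\kappa_c^2\le\kappa_c/2$. Thus (5) gives part (a). ∎

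### A.2 Proof of Theorem 4.1 in the Non-Weakly Coupled Regime

Take $(m,M)=(\mu,L)$, and put $\tau=\gamma KL$ and $b=\gamma\mu K/2$. The hypotheses of (b), together with $\mu\le\bar\mu$, give
$$\gamma^2L^2\le\gamma\mu\le\gamma L\le1,\qquad 2b\le\tau\le1/c<4.$$
By (5), it suffices to obtain $B\le2N$ and $q\le e^{-b}$. We first bound the drift of the mean.

**Lemma A.3.** *If $\tau\le2$, then $\|\mathbb Ex_t-x_0\|\le\gamma LS_t\bigl(\|x_0\|+\sqrt{N/8}\bigr)$ for $0\le t\le K$.*

*Proof.* We use the following textbook fact (Nesterov, 2004, Theorem 2.1.12). If $\psi$ is $\mu$-strongly convex and $L$-smooth, $h=x-x'$ and $g=\nabla\psi(x)-\nabla\psi(x')$, then
$$(L+\mu)\langle g,h\rangle\ge\|g\|^2+\mu L\|h\|^2.$$
Equivalently, $\nabla\psi-\frac{L+\mu}2\mathrm{Id}$ is $\frac{L-\mu}2$-Lipschitz. So $T=\mathrm{Id}-\gamma\nabla\psi$ is the linear map $(1-\gamma\frac{L+\mu}2)\mathrm{Id}$ plus a $\gamma\frac{L-\mu}2$-Lipschitz map. In particular, $T$ is $\rho$-Lipschitz.

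The variance $V_t=\mathbb E\|x_t-\mathbb Ex_t\|^2$ satisfies
$$V_{t+1}\le\mathbb E\|x_{t+1}-T(\mathbb Ex_t)\|^2\le V_t+\gamma^2\bar\sigma^2,$$
so $V_t\le K\gamma^2\bar\sigma^2\le2N\mu/L$. We have $\mathbb Ex_{t+1}=\mathbb ET(x_t)$, and the linear part of $T$ commutes with expectation. Hence
$$\|\mathbb Ex_{t+1}-T(\mathbb Ex_t)\|\le\gamma\tfrac{L-\mu}2\sqrt{V_t}\le\gamma L\sqrt{N/8},$$
where we used $(1-\mu/L)^2\mu/L\le1/4$. Also $\|T(x_0)-x_0\|=\gamma\|F(x_0)\|\le\gamma L\|x_0\|$. The triangle inequality gives
$$\|\mathbb Ex_{t+1}-x_0\|\le\rho\|\mathbb Ex_t-x_0\|+\gamma L\bigl(\|x_0\|+\sqrt{N/8}\bigr),$$
and the claim follows by induction. ∎

Since $q$ is nondecreasing in $Q$ and $\omega$, and $Q\le e^{-2b}$, we have
$$\omega\le\frac1{1+e^b}\quad\Longrightarrow\quad q\le e^{-2b}+\frac{1-e^{-2b}}{1+e^b}=e^{-b}.\tag{6}$$

**Remark A.4.** If also $\gamma\le\mu/(3KLL_c)$, which covers the range treated by the original proof, we are already done. Indeed, $\tau\le2$, and Lemma A.3 with $S_t\le K$ gives $c\|y-x_0\|\le\frac13(\|x_0\|+\sqrt{N/8})$. So (4) holds with $B=2N$ and $\omega=\frac29\le\frac1{1+e}$, and (6) applies. The cases below serve only to remove the factor $3$.

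**Case 1: $K=1$.** A round is one step of SGDA, so
$$\mathbb E\|x_1\|^2\le(1-2\gamma\mu+\gamma^2L^2)\|x_0\|^2+\gamma^2\bar\sigma^2\le\rho\|x_0\|^2+(1-\rho)N.$$
Thus (5) holds with $q=\rho\le e^{-b}$ and $B=N$.

**Case 2: $\tau\ge2$.** Since $c\le1/\tau$, (4) holds with $\omega=1/\tau^2\le1/4$ and $B=2N$. The function $(1+e^{\tau/2})/\tau^2$ decreases on $[2,4]$. Hence $\omega(1+e^b)\le(1+e)/4<1$, and (6) applies.

**Case 3: $K\ge2$ and $\tau\le2$.** Put $p=\sqrt{\rho/2}$ and $\theta=1/(1+p)$. This choice is allowed in Lemma A.2, because
$$\frac{2\theta-1}{\theta^2}=1-p^2=\frac{1+\gamma\mu}2\ge\sqrt{\gamma\mu}\ge\gamma L.$$
Lemma A.3 and $c\gamma L\le1/K$ give
$$c\|y-x_0\|\le\delta\bigl(\|x_0\|+\sqrt{N/8}\bigr),\qquad \delta:=\frac1K\sum_{t=0}^{K-1}w_t(S_t+\theta\rho^t).$$
We claim that
$$\delta\le\frac1{2b}-\frac Q{1-Q}\qquad\text{and}\qquad\delta\le\frac59.\tag{7}$$
For the first bound, substitute $S_t+\theta\rho^t\le S_{t+1}=(1-\rho^{t+1})/(\gamma\mu)$ and sum. For the second, collect powers of $\rho$ and apply Chebyshev's sum inequality to the oppositely ordered sequences $j+1$ and $\rho^j$:
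$$S_K\delta=\frac1K\sum_{j=0}^{K-2}(j+1)\rho^j+\theta\rho^{K-1}\le\tfrac12S_{K-1}+\theta\rho^{K-1}=\tfrac12S_K+\bigl(\theta-\tfrac12\bigr)\rho^{K-1}.$$
As $K\ge2$, it follows that
$$\delta-\frac12\le\Bigl(\theta-\frac12\Bigr)\frac\rho{1+\rho}=\frac{p^2(1-p)}{(1+p)(1+2p^2)}\le\frac1{18}.$$
The last inequality rearranges to $(1-2p)^2(1+5p)\ge0$. This proves (7).

Now set $\omega=2\delta/3\le10/27$. Young's inequality and $\delta\le5/9$ give
$$c^2\|y-x_0\|^2+N\le\tfrac65\delta^2\|x_0\|^2+\bigl(1+\tfrac34\delta^2\bigr)N\le\omega\|x_0\|^2+\tfrac54N.$$
Since $\frac54\le2(1-\omega)$, (4) holds with $B=2N$.

Finally, $b\le1$, and Bernoulli's inequality gives $Q=(1-2b/K)^K\ge(1-b)^2$. The expression $Q+(1-Q)/b$ is nonincreasing in $Q$, so the first bound in (7) yields
$$q\le\frac13\Bigl(Q+\frac{1-Q}b\Bigr)\le1-b+\frac{b^2}3\le1-b+\frac{b^2}2-\frac{b^3}6\le e^{-b}.$$
This completes the proof of part (b). ∎

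### A.3 Proof of Corollary 4.2

If (3) holds, then Theorem 4.1(a) and $\mu\le\bar\mu$ imply (2).

For the remaining claims, take
$$f(u,v)=\tfrac12u^2-\tfrac12v^2+\kappa_cuv$$
on $\mathbb R^2$. Then $F_{\bar x}(x)=x+\kappa_cJ\bar x$, where $J(u,v)=(v,-u)$. Thus $\mu=\bar\mu=\bar L=1$ and $L_c=\kappa_c$. Let the oracle add independent centered noise $\xi_t$ with $\mathbb E\|\xi_t\|^2=\bar\sigma^2>0$. Choose $\gamma=1$ and any admissible $K$.

Every local step gives $x_{t+1}=-\kappa_cJx_0-\xi_t$. Hence each round satisfies $\mathbb E\|x_K\|^2=\kappa_c^2\|x_0\|^2+\bar\sigma^2$, and
$$\lim_{R\to\infty}\mathbb E\|x_K^R\|^2=\frac{\bar\sigma^2}{1-\kappa_c^2}.$$
This is the noise term of Theorem 4.1(a). If (3) fails, the limit exceeds the noise term of (2), so (2) fails for large $R$. For example, at $\kappa_c=1/20$ the right side of (2) tends to $\bar\sigma^2/2$, while the mean squared error is at least $\bar\sigma^2$ after every round. ∎
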